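# Regret Exponents for Partial Monitoring with Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regret rates of stochastic partial monitoring when the actions are continuous and the model is nonlinear in a finite-dimensional parameter. For real-analytic games on compact subanalytic sets, and for resource allocation games with cut-offs, the minimax regret is $n^\alpha$ up to logarithmic factors, with $\alpha$ rational. Every rational in $[0,1]$ occurs, and one algorithm attains the optimal local exponent at every parameter. The proof rests on a Helly theorem: a regret guarantee is achievable on the whole parameter set, up to logarithms, once it is achievable on every subset of a fixed finite size. This fails for piecewise polynomial games. For these we prove by another method that, when rewards are observed, the regret above $\sqrt n$ still has a computable exponent. If rewards are hidden, or the rates are below $\sqrt n$, then classifying such games is undecidable.

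## 1 INTRODUCTION

Suppose that in each of $n$ time-steps a learner picks an action $A_t$ from a compact set $\mathcal A\subset\mathbb R^p$. It earns a reward $r_\theta(A_t)$, which it may never see, and observes a signal

$$Y_t\sim P_\theta(\cdot\mid A_t).$$

The functions $r$ and $P$ are known, while the parameter $\theta\in\Theta\subset\mathbb R^q$ is not. We ask how fast the regret must grow with $n$.

This is stochastic partial monitoring, which goes back to Agrawal et al. (1989). For classical finite games the minimax regret is $0$, $n^{1/2}$, $n^{2/3}$ or $n$ up to logarithms, and a finite test decides which (Bartók et al., 2014). Lattimore et al. (2014) drew attention to the lack of such a theory for continuous actions. In their game a budget is split between $K$ jobs, and a job given $a_k$ succeeds with probability $\min\{1,a_k/\nu_k\}$. The regret is polylogarithmic when resources are plentiful and can be of order $\sqrt n$ when they are scarce. This and related games have been analysed one model at a time (Broder and Rusmevichientong, 2012; Lattimore et al., 2015; Dagan and Crammer, 2018; Bachoc et al., 2025).

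The closest general results are the following. Kirschner et al. (2020) classify linear games with finitely many actions, and show that curvature affects the rate when there are infinitely many. Lattimore (2022) identifies the upper exponent of finite-action adversarial games by an information ratio. When rewards are observed, the decision-estimation coefficient bounds the regret from both sides (Foster et al., 2021, 2023a; Glasgow and Rakhlin, 2023). It is an optimisation over measures, which leaves open whether an exponent exists or can be computed. With hidden rewards, the corresponding sample complexity bounds have unavoidable gaps (Foster et al., 2023b).

Our main contribution is a classification of parametric games, together with a proof of where classification becomes impossible. We assume neither linearity nor convexity. Two tools may be useful elsewhere. The first says that the upper envelope of any subfamily of an analytic family is matched, up to a constant factor, by boundedly many of its members. The second says that covering programmes with semialgebraic data obey power laws.

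Rational exponents are familiar from singular statistical models (Watanabe, 2009), and Liu (2026) obtains computable rational exponents for adaptive linear-quadratic control. Hanneke and Yang (2023) show that bandit learnability can be independent of the axioms of set theory. Our negative result instead concerns games given by finite formulas.

## 2 PRELIMINARIES

The sets $\Theta$ and $\mathcal A$ are nonempty and compact, there are $m<\infty$ signals, and $r$ and $P$ are continuous. Let $r^*_\theta=\max_a r_\theta(a)$ and $\Delta_\theta(a)=r^*_\theta-r_\theta(a)$. The regret of a policy $\pi$ and the minimax regret on $C\subset\Theta$ are

$$R_n(\pi,\theta)=\mathbb E_\theta\sum_{t=1}^n\Delta_\theta(A_t),\qquad R_n^*(C)=\inf_\pi\sup_{\theta\in C}R_n(\pi,\theta),$$

and $R_n^*=R_n^*(\Theta)$. Policies may randomise and know the horizon $n\ge2$. The symbol $\lesssim$ hides constants that depend only on the game.

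The squared Hellinger distance and the *width* of a compact set $C$ at an action $a$ are

$$h_a(\theta,\theta')=1-\sum_y\sqrt{P_\theta(y|a)P_{\theta'}(y|a)},\qquad w_C(a)=\max_{\theta,\theta'\in C}h_a(\theta,\theta').$$

Recall that $\sqrt{h_a}$ satisfies the triangle inequality and that total variation is at most $\sqrt{2h_a}$. For product laws, $h_a$ lies between the maximum and the sum of its values on the factors.

We consider three classes of games.

- A game is **analytic** if $r$ and $P$ extend real-analytically to a neighbourhood of $\Theta\times\mathcal A$.
- In an **allocation game**, $a=(a_1,\dots,a_K)$ gives a vector of resources to each job, and $\mathcal A$ is closed under multiplying any $a_k$ by a number in $[0,1]$. Jobs succeed independently with probabilities $\min\{1,\phi_k(\theta,a_k)\}$. Each $\phi_k$ is analytic in the sense above, vanishes at $a_k=0$, and is nondecreasing along rays. The signal lists the successful jobs and the reward is their expected number.
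- A game is **semialgebraic** if $\Theta$, $\mathcal A$ and the graphs of $r$ and $P$ are finite Boolean combinations of polynomial inequalities. This allows kinks of any shape that polynomials can describe. In statements about computation the coefficients are rational.

The model of Lattimore et al. (2014), with known lower bounds on the $\nu_k$, is the allocation game with $\phi_k=\theta_ka_k$ and $\theta_k=1/\nu_k$.

We say that **rewards are observed** if $|r_\theta(a)-r_{\theta'}(a)|\le b\sqrt{h_a(\theta,\theta')}$ for some constant $b$. This holds whenever the reward is the mean of a known bounded function of the action and the signal.

We use the following standard facts.

**(T1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and such sentences are decidable. A semialgebraic family of sets has finite VC dimension, boundedly many connected components, and a semialgebraic selection. A continuous semialgebraic function on a compact set is Hölder (Bochnak et al., 1998; van den Dries, 1998).

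**(T2)** Globally subanalytic sets are also closed under first-order definitions. They include semialgebraic sets, compact subanalytic sets, and the graphs of analytic functions restricted to compact subanalytic sets. If $v(u,\varepsilon)>0$ is globally subanalytic, then there is a finite set of rationals such that for each $u$, one of them, $\alpha$, gives $\varepsilon^\alpha v(u,\varepsilon)$ a finite positive limit as $\varepsilon\downarrow0$ (van den Dries, 1986; Miller, 1994).

For a given semialgebraic function of $\varepsilon$, this exponent can be computed by testing the rationals in turn.

## 3 OVERVIEW OF ALGORITHM

The algorithm takes a *target* $\rho:\Theta\to[1,\infty)$, which is the regret we are prepared to suffer at each parameter. The choice $\rho\equiv1$ gives the minimax problem. Other choices, which may depend on $n$, express problem-dependent guarantees.

If the parameter is known to lie in $C$, then an action is scored by

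$$\Gamma_C(a)=\frac{\sup_{\theta\in C}\Delta_\theta(a)/\rho(\theta)}{1/n+w_C(a)}.$$

Regret is thus charged either to information or to elapsed time. Minimising such a ratio is the principle of information-directed sampling (Russo and Van Roy, 2014; Kirschner et al., 2020).

To deal with cut-offs we follow Lattimore et al. (2014) and never allocate beyond them. In an allocation game let

$$\mathcal A(C)=\{a\in\mathcal A:\ \phi_k(\theta,a_k)\le1\text{ for all }k\text{ and }\theta\in C\},$$

and in an analytic game let $\mathcal A(C)=\mathcal A$. On $C\times\mathcal A(C)$ the functions $r,P$ agree with analytic functions $\tilde r,\tilde P$ that do not depend on $C$.

Partition $\Theta$ into $J$ *cells*, on each of which every $P_\theta(y|a)$ varies by at most $1/(mn^2)$. Set $\beta=1+\log(2nJ)$. In all three classes $P$ is Hölder, so we can arrange that $\beta\lesssim\log n$.

**Algorithm 1: Ratio Algorithm**

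1. **input:** $n$, $\rho$
2. $C_1\leftarrow\Theta$
3. **for** $t=1,\dots,n$ **do**
4. $\quad$ play $A_t\in\arg\min_{a\in\mathcal A(C_t)}\Gamma_{C_t}(a)$ and observe $Y_t$
5. $\quad L_t(\theta)\leftarrow\prod_{s\le t}P_\theta(Y_s|A_s)$
6. $\quad C_{t+1}\leftarrow\{\theta\in C_t: L_t(\theta)\ge e^{-\beta}\max_{C_t}L_t\}$
7. **end for**

**Remark 1.** The sets $C_t$ and $\mathcal A(C_t)$ are nonempty and compact, and $\Gamma_{C_t}$ is continuous, so the algorithm is well defined. We make no claim about its running time.

## 4 BOUNDS ON THE REGRET

What can be said depends on the kind of non-smoothness in the game. We distinguish four cases.

**Case 1: Analytic games.** Here the difficulty is always witnessed by a bounded number of parameters. The regret is therefore comparable to the value of a finite-dimensional optimisation problem, which has a rational exponent.

**Case 2: Allocation games.** Retreating below the cut-offs costs no more than the information it yields. These games behave as in Case 1, whatever the shape of the success curves.

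**Case 3: Kinks with observed rewards.** Consider Bernoulli rewards with mean $1/2+\max\{0,\theta_1-|a-\theta_2|\}$ for $a\in[0,1]$. Any fixed number of parameters gives regret $O(\sqrt n)$, yet the minimax regret is of order $n^{2/3}$ (Kleinberg, 2004). The learner must now solve a covering problem.

**Case 4: General kinks.** The learner may have to certify each action as harmless before playing it. Chains of such certificates can simulate a computer.

For an integer $N$ define

$$V_n(C)=\sup_{S\subset C,\ 1\le|S|\le N}\ \min_{a\in\mathcal A}\Gamma_S(a).$$

**Theorem 2.** *For every analytic or allocation game there is an $N$ such that, for all $n$ and all targets $\rho$,*

$$\frac{V_n(\Theta)}{16N^3}\ \le\ \inf_\pi\sup_{\theta\in\Theta}\frac{R_n(\pi,\theta)}{\rho(\theta)}\ \lesssim\ (1+V_n(\Theta))\log^{q+2}n.$$

*Algorithm 1 attains the upper bound. Moreover, if on each set of at most $N$ parameters some policy has regret at most $\rho$, then Algorithm 1 has regret $\lesssim\rho(\theta)\log^{q+2}n$ at every $\theta\in\Theta$.*

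Let $\mathcal B(\theta,\delta)=\{\theta'\in\Theta:\max_ah_a(\theta,\theta')\le\delta\}$.

**Theorem 3.** *Suppose also that $\Theta$ and $\mathcal A$ are subanalytic, and let $\pi$ be Algorithm 1 with $\rho\equiv1$. There is a function $\alpha:\Theta\to\mathbb Q\cap[0,1]$ with finitely many values such that, for every $\theta$ and every sufficiently small $\delta>0$,*

$$c\,n^{\alpha(\theta)}\le1+R_n^*(\mathcal B(\theta,\delta))\le1+\sup_{\theta'\in\mathcal B(\theta,\delta)}R_n(\pi,\theta')\le c'n^{\alpha(\theta)}\log^{q+2}n,$$

*where $c,c'>0$ do not depend on $n$. The same bounds hold on $\Theta$ with exponent $\max_\theta\alpha(\theta)$. This exponent is computable when $\tilde r,\tilde P$ and any $\phi_k$ are polynomials and the game is semialgebraic.*

**Theorem 4.** *For every semialgebraic game with observed rewards there is an $\alpha\in[1/2,1)$ such that*

$$\sqrt n+R_n^*=n^{\alpha+o(1)}.$$

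*It can be computed to any accuracy from the description of the game.*

**Theorem 5.** *Fix an integer $\ell\ge2$. No algorithm distinguishes semialgebraic games with $R_n^*=O(n^{1-2/\ell}\log n)$ from those with $R_n^*=\Omega(n^{1-2/(\ell+1)})$. For $\ell=2$ this remains true when rewards are observed.*

Taking $\ell=4$ and $\ell=2$ shows that computability in Theorem 4 needs both the observed rewards and the term $\sqrt n$.

The upper bound in Theorem 2 has two parts. Section 5 bounds the sum of the denominators of $\Gamma$, and Section 6 bounds $\Gamma$ itself.

## 5 ESTIMATION

Let $\theta^*$ be the true parameter. The first result is a standard bracketing argument (van de Geer, 2000). It holds however the actions are chosen.

**Theorem 6.** *The following event $F$ has probability at least $1-1/n$. For all $t\le n$ we have $\theta^*\in C_t$, and $\sum_{s<t}h_{A_s}(\theta,\theta')\le6\beta$ for all $\theta,\theta'\in C_t$.*

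*Proof.* Fix a cell. Let $U(y|a)$ and $\bar h(a)$ be the suprema of $P_\theta(y|a)$ and $h_a(\theta,\theta^*)$ over it. Then

$$\sum_yU(y|a)\le1+n^{-2},\qquad\sum_y\sqrt{U(y|a)P_{\theta^*}(y|a)}\le1-\bar h(a)+1/n.$$

With $Z_s=U(Y_s|A_s)/P_{\theta^*}(Y_s|A_s)$, both $\prod_{s\le t}Z_se^{-1/n}$ and $\prod_{s\le t}\sqrt{Z_s}\,e^{\bar h(A_s)-1/n}$ are nonnegative supermartingales. By Ville's inequality, all $2J$ of these processes stay below $2nJ$ with probability at least $1-1/n$. In that case, for all $t$ and $\theta$,

$$\frac{L_t(\theta)}{L_t(\theta^*)}\le e^\beta,\qquad\sqrt{\frac{L_t(\theta)}{L_t(\theta^*)}}\exp\Big(\sum_{s\le t}h_{A_s}(\theta,\theta^*)\Big)\le e^\beta.$$

The first inequality keeps $\theta^*$ in every confidence set. The second gives $\sum_{s\le t}h_{A_s}(\theta,\theta^*)\le3\beta/2$ for $\theta\in C_{t+1}$. The triangle inequality completes the proof. ∎

To bound the widths we weight each sample by the reciprocal of an upper bound on its variance, as in the estimator of Lattimore et al. (2014). We then apply the elliptical potential argument (Abbasi-Yadkori et al., 2011).

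**Theorem 7.** *In an analytic or allocation game, Algorithm 1 satisfies $\sum_{t=1}^nw_{C_t}(A_t)\lesssim\log^{q+2}n$ on $F$.*

*Proof.* Fix a signal $y$, write $p_t(\theta)=P_\theta(y|A_t)$, and let $u_t$ and $l_t$ be its maximum and minimum on $C_t$. It suffices to bound $\sum_t(\sqrt{u_t}-\sqrt{l_t})^2$.

By compactness there is a $\varrho>0$ with the following property. The Taylor series of $\theta\mapsto\tilde P_\theta(y|a)$ at any $\theta_0\in\Theta$ represents it for $\|\theta-\theta_0\|_\infty\le\varrho$, and its coefficients satisfy $|c_\gamma(a)|\lesssim(4\varrho)^{-|\gamma|}$. Split $\Theta$ into finitely many pieces, each within $\varrho$ of a centre $\theta_0$. On each piece, write the terms of the series as

$$\Big(\frac{\theta-\theta_0}{2\varrho}\Big)^\gamma\cdot c_\gamma(a)(2\varrho)^{|\gamma|}$$

and truncate at degree $O(\log n)$. Both factors are $O(2^{-|\gamma|})$. Using one block of coordinates per piece, we obtain vectors $\psi(\theta),x(a)\in\mathbb R^D$ of norm $O(1)$ such that $D\lesssim\log^qn$ and

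$$|\tilde P_\theta(y|a)-\langle\psi(\theta),x(a)\rangle|\le1/n.\tag{1}$$

Let $\omega_s=1/(u_s+1/n)$, $x_s=\sqrt{\omega_s}\,x(A_s)$ and $\Sigma_t=I+\sum_{s\le t}x_sx_s^\top$. Fix $t$, let $\theta,\theta'\in C_t$ attain $u_t,l_t$, and put $z=\psi(\theta)-\psi(\theta')$.

For $s\le t$ both parameters lie in $C_s$. Hence (1) applies to $p_s$ at both, and

$$\omega_s(p_s(\theta)-p_s(\theta'))^2\le4\big(\sqrt{p_s(\theta)}-\sqrt{p_s(\theta')}\big)^2\le8h_{A_s}(\theta,\theta').$$

Summing, and using $F$, (1) and $\omega_s\le n$, gives $\|z\|^2_{\Sigma_t}\lesssim\beta$. Therefore

$$(\sqrt{u_t}-\sqrt{l_t})^2\overset{(a)}\le\frac1n+2\omega_t(u_t-l_t)^2\overset{(b)}\lesssim\frac1n+\langle z,x_t\rangle^2\overset{(c)}\lesssim\frac1n+\beta\|x_t\|^2_{\Sigma_t^{-1}},$$

where (a) follows by treating $u_t\le1/n$ and $u_t>1/n$ separately, (b) from (1), and (c) from Cauchy–Schwarz. Finally,

$$\sum_t\|x_t\|^2_{\Sigma_t^{-1}}=\sum_t\Big(1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\Big)\le\log\det\Sigma_n\lesssim D\log n.\qquad∎$$

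## 6 PROOF OF THEOREMS 2 AND 3

We first show that little is lost by staying below the cut-offs. For analytic games put $K=1$.

**Lemma 8.** *For every nonempty compact $C\subset\Theta$ and $a\in\mathcal A$ there is an $a'\in\mathcal A(C)$ such that $w_C(a)\le2Kw_C(a')$ and $\Delta_\theta(a')\le\Delta_\theta(a)+2Kw_C(a')$ for all $\theta\in C$.*

*Proof.* In an analytic game take $a'=a$. Otherwise let $a_k'=s_ka_k$, where $s_k\in[0,1]$ is maximal subject to $\max_{\theta\in C}\phi_k(\theta,s_ka_k)\le1$.

Suppose $s_k<1$, and let $e_k$ be the largest failure probability of job $k$ at $a'$ over $C$. Some parameter in $C$ has failure probability zero there, so

$$w_C(a')\ge1-\sqrt{1-e_k}\ge e_k/2.$$

By monotonicity, all success probabilities of this job at $a$ and at $a'$ lie in $[1-e_k,1]$. The job therefore contributes at most $e_k$ to $h_a$ and at most $e_k$ to $r_\theta(a)-r_\theta(a')$.

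A job with $s_k=1$ contributes at most $w_C(a')$ to the first quantity and nothing to the second. Summing over the jobs gives both claims. ∎

**Lemma 9.** *There is an $N$, depending only on the game, such that $\min_{a\in\mathcal A(C)}\Gamma_C(a)\lesssim1+V_n(C)$ for every nonempty compact $C\subset\Theta$.*

*Proof.* Apply Lemma 14 in the Appendix to the analytic function $f((\theta,v),a)=v-\tilde r_\theta(a)$, at the points $(\theta,r_\theta^*)$ with $\theta\in C$ and weights $1/\rho(\theta)$. This gives a set $S\subset C$ with $|S|\le N$ such that

$$\sup_{\theta\in C}\frac{\Delta_\theta(a')}{\rho(\theta)}\lesssim\max_{\theta\in S}\frac{\Delta_\theta(a')}{\rho(\theta)}\qquad\text{for all }a'\in\mathcal A(C).$$

Let $a$ minimise $\Gamma_S$ over $\mathcal A$, and let $a'$ be given by Lemma 8 for $C$. Then

$$\max_{\theta\in S}\frac{\Delta_\theta(a')}{\rho(\theta)}\overset{(a)}\le V_n(C)\Big(\frac1n+w_S(a)\Big)+2Kw_C(a')\overset{(b)}\le2K(1+V_n(C))\Big(\frac1n+w_C(a')\Big),$$

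where (a) uses Lemma 8 and $\rho\ge1$, and (b) uses $w_S\le w_C$ and Lemma 8 again. ∎

*Proof of Theorem 2.* The complement of $F$ contributes $O(1)$ to the regret. On $F$, Theorem 7 gives

$$\sum_t\frac{\Delta_{\theta^*}(A_t)}{\rho(\theta^*)}\le\sum_t\Gamma_{C_t}(A_t)\Big(\frac1n+w_{C_t}(A_t)\Big)\lesssim\max_t\Gamma_{C_t}(A_t)\,\log^{q+2}n.\tag{2}$$

Lemma 9 now gives the upper bound. The lower bound is Theorem 11 below. That theorem also shows that the hypothesis of the last claim implies $V_n(\Theta)\le16N^3$. ∎

*Proof of Theorem 3.* Since $N$ is fixed, $1+V_{1/\varepsilon}(\mathcal B(\theta,\delta))$ is a globally subanalytic function of $(\theta,\delta,\varepsilon)$. It lies between $1$ and $O(1/\varepsilon)$. By (T2) it has order $\varepsilon^{-\alpha(\theta,\delta)}$, where the exponents form a finite subset of $\mathbb Q\cap[0,1]$. The exponent is nondecreasing in $\delta$, so it takes a constant value $\alpha(\theta)$ on some interval $(0,\delta_0]$. Theorem 11 gives the lower bound.

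Now let $\theta^*\in\mathcal B(\theta,\delta_0/4)$ and assume $F$. There are two possibilities at time-step $t$.

- If $C_t\subset\mathcal B(\theta,\delta_0)$, then Lemma 9 gives $\Gamma_{C_t}(A_t)=O(n^{\alpha(\theta)})$.
- Otherwise the triangle inequality gives an action with $w_{C_t}\ge\delta_0/4$. Lemma 8 then gives an action in $\mathcal A(C_t)$ of width at least $\delta_0/(8K)$, so $\Gamma_{C_t}(A_t)\lesssim1/\delta_0$.

Substituting into (2) proves the local upper bound. Finitely many of these neighbourhoods cover $\Theta$, which proves the global bounds.

If $\tilde r$ is a polynomial, then the functions $a\mapsto r^*_\theta-\tilde r_\theta(a)$ lie in a vector space of known dimension. By Cramer's rule, a basis of nearly maximal volume chosen among them can replace Lemma 14. We may therefore take $N$ to be that dimension. Then $1+V_{1/\varepsilon}(\Theta)$ is an explicit semialgebraic function, and its exponent is computable. ∎

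## 7 MINIMAX LOWER BOUNDS

The results of this section hold for every game. They adapt Le Cam's method, in the spirit of Donoho and Liu (1991), with a stopping argument like that of Lattimore (2022).

**Lemma 10.** *Fix a deterministic policy and two signal kernels with squared Hellinger distance $h(a)$ at action $a$. Let $\sigma\le n$ be a stopping time with $\sum_{t\le\sigma}h(A_t)\le\delta<1$ on every path. Then the two laws of $(Y_1,\dots,Y_\sigma)$ are within $\sqrt{2\delta}$ in total variation.*

*Proof.* Call the laws $\mathbb P$ and $\mathbb P'$. Let $\mathbb P''$ be the law obtained by drawing each signal from the normalised geometric mean of the two kernels. On every path,

$$\sqrt{\mathbb P\,\mathbb P'}=\mathbb P''\prod_{t\le\sigma}(1-h(A_t))\ge(1-\delta)\,\mathbb P''.$$

Summing over paths shows that the squared Hellinger distance is at most $\delta$. ∎

**Theorem 11.** *If $1\le|S|\le N$, then every policy satisfies*

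$$\max_{\theta\in S}\frac{R_n(\pi,\theta)}{\rho(\theta)}\ge\frac{\min_a\Gamma_S(a)}{16N^3}.$$

*Proof.* We bound the sum over $S$, so we may assume the policy is deterministic. Let $\delta=1/(8N^2)$, and let $\tau\le n$ be the first time at which $\sum_{t\le\tau}(1/n+w_S(A_t))\ge\delta$. Each action is determined by the earlier signals, so $\tau-1$ is a stopping time.

By Lemma 10, the laws $\mathbb P_\theta$ of $(Y_1,\dots,Y_{\tau-1})$ for $\theta\in S$ are pairwise within $1/(2N)$. Hence the measure $\min_{\theta\in S}\mathbb P_\theta$ has mass at least $1/2$. Each path determines $A_1,\dots,A_\tau$, and on it

$$\sum_{\theta\in S}\sum_{t\le\tau}\frac{\Delta_\theta(A_t)}{\rho(\theta)}\ge\delta\min_a\Gamma_S(a).$$

Integrate against $\min_\theta\mathbb P_\theta$ and divide by $N$. ∎

## 8 PROOF OF THEOREM 4

Rescale the rewards to $[0,1]$. We compare the regret with a finite-accuracy version of the programme of Graves and Lai (1997), which is related to the constrained coefficient of Foster et al. (2023a). That coefficient uses arbitrary mixtures as reference models. We need a finite-dimensional family instead.

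**Lemma 12.** *There are an $N_0$ and a semialgebraic map $(S,a)\mapsto\bar\theta_S(a)$ from $\Theta^{N_0}\times\mathcal A$ to $\Theta$ with the following property. For every nonempty finite $\mathcal N\subset\Theta$ there is an $S$ such that, for all $\theta$ and $a$, at least a quarter of the points $\theta'\in\mathcal N$ satisfy*

$$h_a(\theta,\bar\theta_S(a))\le4h_a(\theta,\theta').\tag{3}$$

*Proof.* Take $N_0$ odd, and let $\mu(\theta)$ be the median of the numbers $h_a(\theta,S_i)$. Let $\bar\theta_S(a)$ be the lexicographically first minimiser of $\mu$. Any two majorities intersect, so

$$h_a(\theta,\bar\theta_S(a))\le2\mu(\theta)+2\mu(\bar\theta_S(a))\le4\mu(\theta).$$

Thus (3) holds for at least half of the entries of $S$.

The sets $\{\theta':h_a(\theta,\theta')\ge s\}$ form a class of finite VC dimension. By Vapnik and Chervonenkis (1971), if $N_0$ is large enough in terms of this dimension, then some sample $S$ from $\mathcal N$ reproduces all their frequencies to within $1/4$. ∎

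For a given $S$ and $\varepsilon\in(0,1/2]$ write

$$\bar r(a)=r_{\bar\theta_S(a)}(a),\quad\bar r^*=\sup_a\bar r(a),\quad c_\varepsilon(a)=\varepsilon+\bar r^*-\bar r(a),\quad d_\theta(a)=h_a(\theta,\bar\theta_S(a)).$$

Call $\theta$ an *alternative* if $r_\theta^*\ge\bar r^*+\varepsilon$. With $\eta$ ranging over finite measures on $\mathcal A$, define

$$G(S,\varepsilon)=\inf\Big\{\int c_\varepsilon\,d\eta:\ \int d_\theta\,d\eta\ge1\text{ for every alternative }\theta\Big\}.$$

Let $G(\varepsilon)=\sup_SG(S,\varepsilon)$ and $H_n=\sup_\varepsilon\min\{n\varepsilon,G(\varepsilon)\}$.

By Hölder continuity, $\mathcal A$ has a subset of size polynomial in $1/\varepsilon$ that contains an $\varepsilon/2$-optimal action for every $\theta$. At such an action an alternative has $d_\theta\ge\varepsilon^2/(4b^2)$. Hence $G(\varepsilon)\le\varepsilon^{-M_0}$ for some integer $M_0$.

**Lemma 13.** $H_n\lesssim\sqrt n+R_n^*\lesssim(\sqrt n+H_n)\log^3n$.

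*Proof. Lower bound.* Fix $S$ and $\varepsilon$ with $H=\min\{n\varepsilon,G(S,\varepsilon)\}>0$, and let $\delta=1/32$. Run any policy against the kernel $P_{\bar\theta_S(a)}(\cdot|a)$. Let $\tau<n$ be the last time, possibly zero, with $\sum_{t\le\tau}c_\varepsilon(A_t)\le\delta^2H$. Let $\eta$ be the expected occupation measure of $A_1,\dots,A_\tau$.

The measure $\eta/(2\delta^2)$ costs less than $G(S,\varepsilon)$, so it is infeasible. Some alternative $\theta$ therefore has $\int d_\theta\,d\eta<2\delta^2$.

Let $\sigma$ be the last time up to $\tau$ with $\sum_{t\le\sigma}d_\theta(A_t)\le\delta$. By Markov's inequality, $\sigma=\tau$ with probability at least $1-2\delta$. Given the policy's random seed, $\sigma$ is a stopping time and this event is determined by $Y_1,\dots,Y_\sigma$. By Lemma 10 its probability under $\theta$ is at least $1-2\delta-\sqrt{2\delta}\ge1/2$. On this event,

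$$\sum_{t\le\tau}\Delta_\theta(A_t)\overset{(a)}\ge\sum_{t\le\tau}\Big(c_\varepsilon(A_t)-b\sqrt{d_\theta(A_t)}\Big)\overset{(b)}\ge\delta^2H-2-b\sqrt n,$$

where (a) holds because $\theta$ is an alternative and rewards are observed, and (b) follows from the maximality of $\tau$ and Cauchy–Schwarz.

*Upper bound.* Maintain the sets $C_t$ as in Algorithm 1. Pick one representative from each cell, and call it *alive* while its cell meets $C_t$. Within a cell $h_a\le n^{-2}$. So on $F$, a representative $\theta'$ that is alive at time-step $t$ has $\sum_{s\le t}h_{A_s}(\theta^*,\theta')\le14\beta$.

The policy works in epochs. An epoch starts by applying Lemma 12 to the set $\mathcal N$ of living representatives. It lasts while at least $7/8$ of them are alive, so there are $O(\log n)$ epochs. For each action of an epoch, at least $1/8$ of $\mathcal N$ both satisfies (3) with $\theta=\theta^*$ and is alive at the epoch's last time-step. Averaging over these survivors gives, on $F$,

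$$\sum_{t\in\text{epoch}}d_{\theta^*}(A_t)\le32\cdot14\beta=:\beta'.\tag{4}$$

Within an epoch the policy goes through the stages $\varepsilon=1/2,1/4,\dots$, using the first rule that applies.

- If $\varepsilon<1/n$ or $G(S,\varepsilon)>n\varepsilon$, it plays an action with $\bar r\ge\bar r^*-1/n$ for the rest of the epoch.
- If there are no alternatives, it skips the stage.
- Otherwise it takes a feasible $\eta$ of cost at most $2G(S,\varepsilon)$, whose mass $|\eta|$ is at least one. It draws $\lceil4\beta'|\eta|\rceil$ independent actions from $\eta/|\eta|$ and plays them in turn.

If $\theta^*$ is an alternative, then Chernoff's bound shows that the sum of $d_{\theta^*}$ over the draws exceeds $\beta'$ with probability at least $1-e^{-\beta'}$. By (4), the epoch then ends before the stage does. So with probability $1-O(1/n)$, whenever stage $\varepsilon$ is reached we have $r^*_{\theta^*}\le\bar r^*+2\varepsilon$, and hence

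$$\Delta_{\theta^*}\le2c_\varepsilon+b\sqrt{d_{\theta^*}}.$$

The expected sum of $c_\varepsilon$ over any stage is $\lesssim\beta(1+H_n)$, and there are $O(\log^2n)$ stages. By (4), the sum of $\sqrt{d_{\theta^*}}$ over an epoch is at most $\sqrt{n\beta'}$. Adding these bounds proves the claim. ∎

It remains to find the growth of $G$. Let $X$ be the set of alternatives and let $Z$ be the graph of $\bar\theta_S$. Absorbing $c_\varepsilon$ into the measure shows that, when $X$ is nonempty,

$$\frac1{G(S,\varepsilon)}=\sup_\nu\inf_{\theta\in X}\int\kappa(\theta,z)\,d\nu(z),\qquad\kappa(\theta,(a,\theta'))=\frac{h_a(\theta,\theta')}{\varepsilon+\bar r^*-r_{\theta'}(a)},$$

where $\nu$ ranges over probability measures on $Z$. Adding $\varepsilon^{M_0}$ to $\kappa$ therefore changes $G(S,\varepsilon)$ by at most a factor of two. The new kernel is Hölder with constant $O(\varepsilon^{-2})$, so it satisfies the hypotheses of Lemma 15 in the Appendix for large enough $M$.

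For each rational $\zeta>0$, that lemma gives a semialgebraic $T(S,\varepsilon)$ within a factor $2\varepsilon^{-6\zeta}$ of $G(S,\varepsilon)$ for small $\varepsilon$. Put $T=0$ when $X$ is empty. By (T2), $1+\sup_ST(S,\varepsilon)$ has order $\varepsilon^{-g_\zeta}$ for some $g_\zeta$. Both the upper and lower limits of

$$\frac{\log(1+G(\varepsilon))}{\log(1/\varepsilon)}$$

are thus within $6\zeta$ of $g_\zeta$. Since $\zeta$ is arbitrary, they have a common value $g\le M_0$. Hence $1+H_n=n^{g/(1+g)+o(1)}$, and Lemma 13 gives

$$\alpha=\max\Big\{\frac12,\frac g{1+g}\Big\}.$$

The VC dimension and suitable values of $M_0$ and $M$ can be found by testing first-order sentences. The construction of $T$ is then explicit, so each $g_\zeta$ is computable. ∎

## 9 PROOF OF THEOREM 5

We reduce from the halting problem for two-counter machines (Minsky, 1967), encoding the machine as a dynamical system in the manner of Koiran et al. (1994). Let the states be $0,\dots,s$, with $0$ the halting state. If after $j$ steps the machine is in state $i$ with counters $c_1,c_2$, put

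$$x_j=(i,2^{-c_1},2^{-c_2},2^{-j})\in\mathcal X=[0,s]\times[0,1]^3.$$

The transition is affine on each of the disjoint boxes $\{i\}\times I_1\times I_2\times[0,1]$ with $I_1,I_2\in\{[0,1/2],\{1\}\}$. Extend each coordinate by McShane's formula and clip to $\mathcal X$. This gives a semialgebraic map $f:\mathcal X\to\mathcal X$ with $f(x_j)=x_{j+1}$ until halting, and with a known Lipschitz constant $\lambda\ge1$ in the maximum norm.

**The game.** Let $\chi(v)=\min\{1,\max\{0,2-v\}\}$. A parameter is $(\varepsilon,\sigma,z)\in[0,1/4]\times\{\pm1\}\times\mathcal X$, where $z$ is a trap. An action is a bet $u\in[-1,1]$ together with a probe $x\in\mathcal X$. Writing superscripts for coordinates, the reward is

$$\varepsilon^2\sigma u-\varepsilon\,\chi\Big(\frac{\|x-z\|}\varepsilon\Big)\Big(1-\chi\Big(\frac{x^{(4)}}\varepsilon\Big)\Big).$$

The optimal reward is $\varepsilon^2$. With probability $1-\varepsilon^\ell$ the signal is silence. Otherwise it is a *tick*, which reveals $\sigma$ with conditional probability

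$$\max\Big\{\chi\Big(\frac{\|x-x_0\|}\varepsilon\Big),\ \big(1-\chi(4z^{(1)})\big)\,\chi\Big(\frac{\|x-f(z)\|}{2\lambda\varepsilon}\Big)\Big\}.$$

The reward and the signal probabilities extend continuously to $\varepsilon=0$, so the game is semialgebraic.

**The machine does not halt.** Let $j_0=\lceil\log_2n\rceil$. The learner bets zero and starts at the probe $x_{j_0}$. After each tick that does not reveal $\sigma$, it moves from $x_j$ to $x_{j-1}$. Once $\sigma$ is revealed it plays optimally.

If $\varepsilon<1/n$, then the regret is at most two. Otherwise $x_{j_0}$ carries no penalty. If some $x_j$ with $j<j_0$ carries a penalty, then $\|x_j-z\|<2\varepsilon$. It follows that $z^{(1)}\ge1/2$ and $\|x_{j+1}-f(z)\|\le2\lambda\varepsilon$, so the tick at $x_{j+1}$ has already revealed $\sigma$. No penalty is ever paid.

A tick at $x_0$ always reveals $\sigma$. The regret is therefore at most

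$$\varepsilon^2\min\{n,(j_0+1)\varepsilon^{-\ell}\}\le(j_0+1)\,n^{1-2/\ell}.$$

**The machine halts after $k$ steps.** Let $\varepsilon=n^{-1/(\ell+1)}$. For $j\le k$, let $U_j\subset\mathcal X$ be the ball of radius $b_j\varepsilon$ about $x_j$, where $b_0=2$ and $b_{j+1}=\lambda(b_j+4)$. Let $U$ be their union. For large $n$ we have $x^{(4)}\ge2\varepsilon$ on $U$ and $x^{(1)}\le1/4$ on $U_k$. So if the trap lies in $U$, then only probes in $U$ can reveal $\sigma$.

Let $S$ consist of the parameters with this $\varepsilon$, either sign, and $z$ in an $\varepsilon$-net of $U$. The net can be chosen inside $U$ with size bounded independently of $n$.

- A probe outside $U$ has $w_S=0$, and its gap is at least $\varepsilon^2$ for one of the signs.
- A probe in $U$ has $w_S\le\varepsilon^\ell$, and its gap is at least $\varepsilon$ for one of the traps.

In both cases $\Gamma_S\ge n^{1-2/(\ell+1)}/2$ with $\rho\equiv1$, and Theorem 11 gives the lower bound.

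**Observed rewards.** For $\ell=2$, add to the signal an independent bit with mean $1/2+r_\theta(a)$. The upper bound is unaffected. All members of $S$ have the same optimal reward, so $w_S$ grows by $O(\max_S\Delta_\theta(a)^2)$. Thus $1/\Gamma_S$ grows by $O(\varepsilon)=O(n^{-1/3})$, and the lower bound survives. ∎

## 10 EXAMPLES

We illustrate Theorem 2 with $\rho\equiv1$.

**Plentiful resources.** Take any allocation game in which, for every parameter, some action completes all jobs with certainty. Given $S$, play such an action for one of its members. Every member then has gap at most $2Kw_S$, so $V_n\le2K$. Polylogarithmic regret in this regime therefore holds for all analytic success curves, including non-concave curves with shared parameters.

**Between plentiful and scarce resources.** Take two jobs with $\phi_k=\theta_ka_k$ and $a_1+a_2\le1$. For a rational $s\ge1$, let $\Theta$ consist of the points $(1-x,1-x-x^s)$ with $0\le x\le1/4$, and their mirror images.

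On a mirror pair, every action has largest gap at least $x^s/2$ and width $O(x^{2s-1})$. Conversely, given $S$, give the whole budget to the better job of the member with smallest $x$. Any member that prefers the other job has gap $x^s$ and forces $w_S\gtrsim x^{2s-1}$, for its own $x$. Hence

$$V_n\asymp\sup_x\frac{x^s}{1/n+x^{2s-1}}\asymp n^{(s-1)/(2s-1)}.$$

Every rational exponent in $[0,1/2)$ thus occurs on a subset of the original allocation model.

**Every rational exponent.** Let $\Theta=\{\pm(x,x^s):0\le x\le1/4\}$ for a rational $s\in(0,2]$. The reward is $a\theta_2$ for $a\in[-1,1]$, and the signal is Bernoulli with mean $1/2+\theta_1$. Only sets containing both signs matter, and

$$V_n\asymp\sup_x\frac{x^s}{1/n+x^2}\asymp n^{1-s/2}.$$

Removing the signal gives exponent one.

**Pairs do not suffice.** Take $k$ parameters, $k$ actions and no information, with action $i$ suboptimal only under parameter $i$. The regret is linear, but it vanishes on every proper subset. So $N$ must depend on the game.

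## 11 CONCLUSIONS

We showed that the four rates of finite partial monitoring are replaced by the rational exponents when the game is analytic or is an allocation game. For general semialgebraic games with observed rewards, an exponent still exists above $\sqrt n$. Outside that range the classification problem is undecidable.

Several questions remain. We do not know whether the exponent in Theorem 4 is always rational. Our results concern the dependence on the horizon. The constants come from compactness arguments, and the logarithmic factors are weaker than those known for particular models (Dagan and Crammer, 2018). It would be interesting to identify the exact power of the logarithm, and to find the games for which Algorithm 1 can be implemented efficiently.

## A TECHNICAL LEMMAS

The proof of the first lemma combines barycentric spanners (Awerbuch and Kleinberg, 2008) with a device of Denef and van den Dries (1988) for applying Weierstrass preparation in families.

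**Lemma 14.** *Let $f$ be real-analytic near $X\times Z$, where $X$ and $Z\subset\mathbb R^p$ are compact subsets of Euclidean spaces. There are $N$ and $B$ such that every nonempty bounded $W\subset[0,\infty)\times X$ has a subset $S$ with $1\le|S|\le N$ and*

$$\sup_{(\lambda,x)\in W}\lambda|f(x,z)|\le B\max_{(\lambda,x)\in S}\lambda|f(x,z)|\qquad\text{for all }z\in Z.$$

*Proof.* Call $f$ *good* on $X\times Z$ if the conclusion holds. Goodness passes to subsets and to finite unions in either factor. It is preserved on multiplying by a function whose modulus is bounded away from zero and infinity. By compactness it suffices to prove goodness on a product neighbourhood of each point, which we take to be the origin.

We use induction on $p$, for all dimensions of $x$ at once. For $p=0$, choose one element within a factor of two of the supremum.

*Step 1: $f$ is a polynomial in $z_p$.* Write $z=(z',z_p)$ and

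$$f=\langle v(x,z'),(1,z_p,\dots,z_p^{d-1})\rangle$$

with $v$ analytic. For each $j\le d$, the Gram determinant of $v(x_1,z'),\dots,v(x_j,z')$ is analytic in $((x_1,\dots,x_j),z')$. It is therefore good by induction. Apply this to all $j$-tuples from $W$, with weights $\prod_i\lambda_i^2$. Let $S$ contain every entry of every selected tuple, over all $j$.

Fix $z'$, and let $j$ be the dimension of the span of the vectors $\lambda v(x,z')$ with $(\lambda,x)\in W$. We may assume $j\ge1$. Some selected $j$-tuple has volume at least a constant fraction of that of every $j$-tuple. It is thus a basis of the span, and by Cramer's rule every $\lambda v(x,z')$ has bounded coefficients in it. This proves goodness.

*Step 2: the germ of $f(0,\cdot)$ is nonzero.* After a linear change of $z$, the Weierstrass preparation theorem writes $f$ near the origin as a unit times a polynomial in $z_p$ with analytic coefficients. Step 1 applies.

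*Step 3: the general case.* Expand $f=\sum_\gamma c_\gamma(x)z^\gamma$, and assume that $f$ is not the zero germ. The ring of convergent power series is Noetherian. So we may choose a finite minimal set of coefficients $c_{\gamma_1},\dots,c_{\gamma_k}$ that generates the ideal of all the $c_\gamma$.

Modulo every power of the maximal ideal, $f$ lies in the ideal that these generate in $\mathbb R\{x,z\}$. By Krull's intersection theorem it lies in that ideal, so

$$f(x,z)=\sum_{i=1}^kc_{\gamma_i}(x)\,g_i(x,z)$$

with $g_i$ analytic. Let $g_{ij}(x)$ be the coefficient of $z^{\gamma_j}$ in $g_i$. Comparing coefficients gives $\sum_i(g_{ij}-\delta_{ij})c_{\gamma_i}=0$. By minimality none of the factors $g_{ij}-\delta_{ij}$ is a unit, so $g_{ij}(0)=\delta_{ij}$. The germs $g_i(0,\cdot)$ are therefore linearly independent.

Define $\tilde f((x,e),z)=\sum_ie_ig_i(x,z)$. Step 2 applies at $((0,e),0)$ for every $e$ in the unit sphere $\mathbb S$. By compactness of $\mathbb S$, the function $\tilde f$ is good on $(X_0\times\mathbb S)\times Z_0$ for some compact neighbourhoods $X_0,Z_0$ of the origin.

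Put $c(x)=(c_{\gamma_i}(x))_i$ and write $c(x)=\|c(x)\|e(x)$ with $e(x)\in\mathbb S$. Then

$$\lambda f(x,z)=\lambda\|c(x)\|\,\tilde f((x,e(x)),z).$$

The new weights $\lambda\|c(x)\|$ are bounded, so $f$ is good on $X_0\times Z_0$. ∎

The second lemma uses the fact that covering programmes can be approximated in a bounded number of parallel rounds (Kuhn et al., 2006). We arrange that every round is semialgebraic.

**Lemma 15.** *Let the nonempty, uniformly bounded sets $X,Z$ and the kernel $\kappa:X\times Z\to[\varepsilon^M,\varepsilon^{-M}]$ depend semialgebraically on $(S,\varepsilon)$, where $M$ is a positive integer. Suppose that $\kappa$ changes by at most a factor of two when one argument moves by at most $\varepsilon^M$. Let*

$$\tau=\inf\Big\{|\eta|:\int\kappa(x,z)\,d\eta(z)\ge1\text{ for all }x\in X\Big\}.$$

*For every rational $\zeta>0$ one can construct a semialgebraic $T(S,\varepsilon)$ with $\varepsilon^{6\zeta}\le T/\tau\le\varepsilon^{-6\zeta}$ for all sufficiently small $\varepsilon$, uniformly in $S$.*

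*Proof.* Put $\Lambda=\varepsilon^{-\zeta}$ and note that $\varepsilon^M\le\tau\le\varepsilon^{-M}$. All inequalities below are for small $\varepsilon$.

*Step 1: thickening.* Replace $X$ and $Z$ by their open $\varepsilon^M/2$-neighbourhoods. Extend $\kappa$ using semialgebraic maps back to the original sets that fix those sets and move points by less than $\varepsilon^M/2$. This leaves $\tau$ unchanged. After increasing $M$, every point of either set has a set of *neighbours* of volume at least $\varepsilon^M$, at which $\kappa$ differs by at most a factor of two.

*Step 2: a semialgebraic integral.* Let $f\ge0$ be a semialgebraic family of functions on a fixed cube, bounded by a power of $1/\varepsilon$. In one variable put $\mathrm I[f]=\sup_E|E|\inf_Ef$, where $E$ ranges over intervals. This is semialgebraic in the remaining variables.

Each set $\{f\ge s\}$ has boundedly many components, so its length is $O(\mathrm I[f]/s)$. Integrating over $s\in[\varepsilon^{M'},\varepsilon^{-M'}]$ loses only a factor $O(\log(1/\varepsilon))$. In several variables apply $\mathrm I$ to one coordinate at a time. For every fixed $M'$ this gives

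$$\mathrm I[f]\le\int f\le\Lambda\,\mathrm I[f]+\varepsilon^{M'}.\tag{5}$$

*Step 3: the construction.* Let $L=6+\lceil3M/\zeta\rceil$, $D_i=\varepsilon^{-M}\Lambda^{-i}$ and $\lambda_j=\varepsilon^M\Lambda^j$. Start with $U=X$. In each round $i=0,\dots,L$, put $Z_{i,-1}=Z$ and perform the following for $j=0,\dots,L$:

$$\begin{aligned}Z_{ij}&=\{z\in Z_{i,j-1}:\ \mathrm I[\kappa(\cdot,z)\mathbf 1_U]\ge D_i\},\\ \eta_{ij}&=\lambda_j\cdot\text{Lebesgue measure on }Z_{ij},\\ U&\leftarrow\{x\in U:\ \lambda_j\,\mathrm I[\kappa(x,\cdot)\mathbf 1_{Z_{ij}}]<1\}.\end{aligned}$$

The number of steps is fixed, so $T=\sum_{i,j}\lambda_j\mathrm I[\mathbf 1_{Z_{ij}}]$ is semialgebraic.

*Step 4: analysis.* We claim that throughout round $i$,

$$\sup_z\int_U\kappa(x,z)\,dx\le\Lambda^3D_i.\tag{6}$$

This is clear for $i=0$. Assume it for $i$, and consider $U$ at the start of step $j$. Integrating the covering constraints over $U$ gives $\operatorname{vol}(U)\le\Lambda^3D_i\tau$.

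Every $x\in U$ has $\int\kappa\,d\eta_{ij}\le2\Lambda^2$. For $j=0$ this follows from the choice of $\lambda_0$. For $j\ge1$ it follows from (5), since $x$ survived the previous step and $Z_{ij}\subset Z_{i,j-1}$. By Fubini's theorem, $D_i|\eta_{ij}|\le2\Lambda^2\operatorname{vol}(U)$. Hence

$$|\eta_{ij}|\le2\Lambda^5\tau.\tag{7}$$

For $j=L$ this implies $\operatorname{vol}(Z_{iL})<\varepsilon^M$. Every $z$ therefore has a neighbour $z'$ that was discarded during the round. By (5), $\int_U\kappa(x,z')\,dx\le2\Lambda D_i$ at the end of the round. Thus $\int_U\kappa(x,z)\,dx\le4\Lambda D_i\le\Lambda^3D_{i+1}$, which completes the induction.

After the last round, this bound and $\kappa\ge\varepsilon^M$ give $\operatorname{vol}(U)<\varepsilon^M$. Every $x$ thus has a neighbour that was removed from $U$, and that neighbour is covered by some $\eta_{ij}$. So $2\sum_{i,j}\eta_{ij}$ is feasible. Together with (7),

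$$\tau/2\le\sum_{i,j}|\eta_{ij}|\le2(L+1)^2\Lambda^5\tau.$$

A final application of (5) gives $\Lambda^{-6}\tau\le T\le\Lambda^6\tau$. ∎

## B TABLE OF NOTATION

| Symbol | Meaning |
|---|---|
| $n$, $m$, $q$ | horizon, number of signals, dimension of the parameter |
| $\Delta_\theta(a)$ | gap of action $a$ under $\theta$ |
| $h_a$, $w_C(a)$ | squared Hellinger distance, and its maximum over $C$ |
| $\rho$ | regret target |
| $\Gamma_C(a)$ | ratio of scaled gap to width plus $1/n$ |
| $V_n(C)$ | largest optimal ratio over subsets of $C$ of size at most $N$ |
| $C_t$, $\beta$, $F$ | confidence set, its threshold, and the event that it is valid |
| $\mathcal A(C)$ | actions that exceed no cut-off of a parameter in $C$ |
| $\bar\theta_S$ | reference model built from the tuple $S$ |
| $G(\varepsilon)$ | cost of ruling out improvements of size $\varepsilon$ |
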